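# Sharp Posterior Rate Exponents for Smooth Functionals of Complex Watson Mixtures with Applications to Mean Shapes

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Dirichlet process mixtures of complex Watson kernels are weakly consistent at every continuous positive density on the space of planar shapes with $k$ landmarks. This article determines how accurately the same posterior recovers the extrinsic mean, the extrinsic variation and other smooth functions of moments. We treat the location mixture with a Watson base measure and a gamma prior on the concentration. If the true density is positive and has Hölder smoothness $\beta\ge0$, the posterior error is at most $n^{-\gamma+o(1)}$, where
$$\gamma=\min\Big(\frac12,\ \frac{\beta+1}{\beta+k-2}\Big).$$
If $\beta<k-4$, then $\gamma<1/2$, and the exponent cannot be improved for any such functional with a nonconstant influence function. For a Baire-generic positive density in the $C^\beta$-closure of the smooth densities, there is a subsequence of sample sizes along which the posterior lies on one side of the truth, at distance $n^{-\gamma+o(1)}$. Along this subsequence, the coverage of equal-tailed credible intervals tends to zero.

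*Some key words:* Bernstein–von Mises theorem; Dirichlet process mixture; Extrinsic mean; Lower bound; Planar shape space; Plug-in bias; Posterior contraction.

## 1. INTRODUCTION

Nonparametric inference on shapes has developed along two lines. The first estimates a center and a spread directly. The sample extrinsic mean, for example, is root-$n$ consistent whenever the population mean is unique (Bhattacharya & Patrangenaru, 2003, 2005). The second models the whole density. Bhattacharya & Dunson (2010) introduced a Dirichlet process mixture of complex Watson kernels and proved weak posterior consistency at continuous positive densities. Weak consistency says that the posterior eventually recovers the integral of each continuous function, and hence the center and spread. We ask how far this conclusion can be strengthened.

Much of the later theory concerns the density as a whole. Bhattacharya & Dunson (2012) gave conditions for strong consistency on compact spaces. For Gaussian mixtures, Ghosal & van der Vaart (2007), Kruijer et al. (2010) and Shen et al. (2013) obtained Hellinger rates, and Bariletto & Walker (2026) weakened the conditions for consistency. In dimension $d$, the Hellinger rate yields only the exponent $\beta/(2\beta+d)$ for a moment, and it yields no lower bound.

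The closest work concerns semiparametric Bernstein–von Mises theorems, which are related to the plug-in property of Bickel & Ritov (2003). Such theorems hold for the unsmoothed Dirichlet process (Ray & van der Vaart, 2021). Rivoirard & Rousseau (2012) and Castillo & Rousseau (2015) studied functionals of a density under exponential family, histogram and Gaussian process priors, and gave examples in which the posterior is biased. Franssen et al. (2024) treated the finite-dimensional parameter of a semiparametric mixture. These results do not give the rate for moments of a Dirichlet process mixture whose bandwidth is learned from the data.

We find the exponent of that rate for the prior used by Bhattacharya & Dunson (2010), at every level of Hölder smoothness. The threshold for the exponent $1/2$ is $\beta=k-4$, which is $d/2-2$ in terms of the dimension. Below it, the loss affects every smooth functional with a nonconstant influence function, and it occurs at a generic density. Under the original assumptions of continuity and positivity, the worst-case exponent is $1/(k-2)$ for $k\ge5$. The lower bound holds along subsequences, and both bounds ignore factors $n^{o(1)}$.

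## 2. DENSITY ESTIMATION ON THE PLANAR SHAPE SPACE

### 2.1. Geometry

Let $k\ge3$ and $p=k-2$. The shape space $M=\Sigma_2^k$ consists of the complex lines $x=[z]$ spanned by unit vectors $z\in\mathbb C^{p+1}$, and has real dimension $2p$ (Kendall, 1984). Put $J(x)=zz^*$ and $s(x,\mu)=\operatorname{tr}\{J(x)J(\mu)\}$. The geodesic and extrinsic distances satisfy
$$s=\cos^2d_g=1-d_E^2/2 .$$
Unitary matrices act transitively by isometries. Densities, and integrals with no stated measure, refer to the uniform probability measure $\lambda$.

Suppose the largest eigenvalue $\lambda_1$ of $\int Jf$ is simple. Its eigenline is then the extrinsic mean of $f$, and $2(1-\lambda_1)$ is the extrinsic variation (Bhattacharya & Patrangenaru, 2003).

### 2.2. Model and prior

The complex Watson location mixture is
$$f(x)=\int K(x,\mu)\,P(d\mu),\qquad K(x,\mu)=c(\kappa)^{-1}\exp\{\kappa s(x,\mu)\},\tag{1}$$
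where $c(\kappa)$ is the normalizing constant. We use throughout the prior of Bhattacharya & Dunson (2010, §4), whose scale parameter is $1/\kappa$.

ASSUMPTION 1. *Independently, $P\sim\mathrm{DP}(\omega P_0)$ and $\kappa\sim\mathrm{Ga}(a,b)$, where $\omega,a,b>0$ are fixed and $P_0$ has a fixed smooth positive density $p_0$, such as a complex Watson density.*

The observations $x_1,\dots,x_n$ are independent with density $f_0$. We write $\mathrm{pr}$ for the joint law of the sample and a draw $f$ from its posterior. The Bayes estimate $\hat f_n$ is the posterior mean of $f$.

## 3. POSTERIOR INFERENCE ON SMOOTH FUNCTIONALS

Let $C^\beta$ be the Hölder space on $M$; for integer $\beta$ this means $\beta$ continuous derivatives. Let $\mathcal F(\beta,B)$ be the set of densities with $\|f_0\|_{C^\beta}\le B$ and $f_0\ge1/B$. Put
$$\gamma=\gamma(\beta)=\min\{1/2,\ (\beta+1)/(\beta+p)\}.$$

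THEOREM 1. *Let $k\ge3$ and $\beta\ge0$. Under Assumption 1, for every smooth function $\psi$ on $M$ and every $\eta>0$,*
$$\sup_{f_0\in\mathcal F(\beta,B)}\mathrm{pr}\Big\{\Big|\int\psi(f-f_0)\Big|>n^{-\gamma+\eta}\Big\}=O(n^{-6}).$$

The lower bound covers nonlinear functionals of the following kind.

ASSUMPTION 2. *The functional is $T(f)=\tau(\int\Psi f)$, where $\Psi$ is a smooth map from $M$ to a Euclidean space, and $\tau$ is a measurable real function that is smooth on an open set $O$.*

If $\int\Psi f_0\in O$, we call $\nabla\tau(\int\Psi f_0)^{\mathrm T}\Psi$ the influence function at $f_0$. At any such positive $f_0\in C^\beta$, Theorem 1 shows that the posterior of $T(f)$ contracts at rate $n^{-\gamma+\eta}$ for all $\eta>0$.

Let $\mathcal G^\beta$ be the set of positive densities in the $C^\beta$-closure of the smooth functions, with the $C^\beta$ topology. In particular, $\mathcal G^0$ is exactly the class defined by Assumptions 4 and 5 of Bhattacharya & Dunson (2010). Let $\mathcal G_T^\beta$ be the open subset on which $\int\Psi f_0\in O$ and the influence function is nonconstant. A subset is residual if it contains a countable intersection of dense open sets. By Baire's theorem, residual subsets of these spaces are dense.

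THEOREM 2. *Let $k\ge5$ and $0\le\beta<k-4$. Under Assumptions 1 and 2, for every $f_0$ in a residual subset of $\mathcal G_T^\beta$ there are sample sizes $n_j\to\infty$ along which*
$$\mathrm{pr}\Big[\max\{T(f),\,T(\hat f_{n_j})\}<T(f_0)-n_j^{-\gamma-1/j}\Big]\to1 .$$

Applying the theorem also to $-T$ shows that a generic density has a second subsequence along which $T$ is overestimated by the same order.

COROLLARY 1. *At each density given by Theorem 2, the posterior of $T(f)$ does not contract to $T(f_0)$ at rate $n^{-\gamma-\eta}$ for any $\eta>0$, and in particular not at the root-$n$ rate. Along $(n_j)$, the coverage of the equal-tailed credible interval of any fixed level in $(0,1)$ tends to zero.*

Theorem 2 is deduced from the following local statement.

PROPOSITION 1. *Let $0<\beta<k-4$, let $g\in\mathcal G_T^\beta$ be smooth, and let $\epsilon>0$. Under Assumptions 1 and 2, there is a sequence of pairs $(n,f_0)$ with $n\to\infty$, in which the densities $f_0$ are smooth, bounded in $C^\beta$ and uniformly convergent to $g$, such that*
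$$\mathrm{pr}\big[\max\{T(f),T(\hat f_n)\}<T(f_0)-n^{-\gamma-\epsilon}\big]\to1 .$$

The proof moves the data along the gradient flow of the influence function, corrected by an isometry. The resulting derivative of the log marginal likelihood ratio is, to leading order, $2\kappa n$ times the posterior bias. The flow also compresses a small oscillation placed in $f_0$. Because (1) has a single bandwidth, a finer oscillation requires more components everywhere on $M$, and the marginal likelihood ratio must fall. Its derivative, and hence the bias, must therefore be large somewhere along the path.

## 4. APPLICATIONS

### 4.1. Center and spread

COROLLARY 2. *Let $k\ge5$ and $0\le\beta<k-4$. Under Assumption 1, every $f_0$ in a residual subset of $\mathcal G^\beta$ has a unique extrinsic mean and the following property. For all $\eta>0$, the posteriors of the extrinsic mean and of the extrinsic variation contract to their true values at rate $n^{-\gamma+\eta}$, and neither does so at rate $n^{-\gamma-\eta}$.*

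At these densities, the mean shape of the fitted mixture is polynomially less accurate, along a subsequence, than the sample mean shape. For triangles and quadrilaterals, Theorem 1 excludes a polynomial loss at every continuous positive density with a unique mean.

### 4.2. Eight landmarks

The gorilla skulls analyzed by Bhattacharya & Dunson (2010) have $k=8$ landmarks. Table 1 gives the exponents in that dimension. They are asymptotic and make no assertion about that particular small sample.

Table 1. *Worst-case posterior exponent for the mean shape when $k=8$.*

| Smoothness $\beta$ | 0 | 1 | 2 | 3 | $\ge4$ |
|---|---|---|---|---|---|
| Exponent $\gamma$ | 1/6 | 2/7 | 3/8 | 4/9 | 1/2 |

## APPENDIX 1

### Notation

Put
$$h=\min(1,\kappa^{-1/2}),\qquad\delta=h^{-p}n^{-1/2},\qquad\bar f=f+n^{-20},\qquad\|w\|_f^2=\int w^2f .$$
Let $\pi_j$ and $\xi_j$ be the stick-breaking weights and atoms of $P$ (Sethuraman, 1994), and let $\theta$ consist of these and $\kappa$. Observation $i$ has latent label $S_i$ and location $\mu_i=\xi_{S_i}$. The number of distinct labels is $N_0$.

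Write $m_n$ for the marginal density of the sample, and $E_n$ and $\mathrm{var}_n$ for posterior moments. The posterior density of $\theta$ relative to the prior is $\mathcal L=\prod_if(x_i)/m_n$. For a function $H(x,\mu)$, define
$$\mathcal E(H)=\frac1n\sum_{i=1}^nH(x_i,\mu_i)-\iint H K\,\lambda(dx)P(d\mu).$$
If $W$ is a vector field, $W_x$ and $W_\mu$ denote differentiation along $W$ in the indicated variable.

An event holds *with high probability* if its complement has probability $O(n^{-6})$. For example, $\mathcal L\ge n^{-6}$ with high probability. We write $X\prec Y$, or $X=O_\prec(Y)$, if for each $\eta>0$ we have $|X|\le n^\eta Y$ with high probability. Constants $c,C,C_m$ are positive and may change from line to line. All estimates are uniform over families satisfying the hypotheses with common constants.

We have $K\asymp h^{-2p}\exp\{-d_E^2/(2h^2)\}$ and $|\nabla_x^mK|\le C_mh^{-m}(1+d_E/h)^mK$. Thus $\|f\|_{C^m}\le C_mh^{-2p-m}$. If $\kappa\le n^2$, splitting the integral at $d_E=h\log n$ gives
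$$\int(1+d_E/h)^mK\,dP\le C_m(\log n)^m\bar f,\qquad|\nabla^mf|\le C_m(h^{-1}\log n)^m\bar f.\tag{A1}$$
Under the prior $\Pi$, the variable $-\log\sum_{j>N}\pi_j$ is $\mathrm{Ga}(N,\omega)$, so
$$\Pi\Big(\sum_{j>N}\pi_j\ge n^{-c}\Big)\le\frac{(c\omega\log n)^N}{N!}.\tag{A2}$$

### Bounds valid for every sample

LEMMA 1. *Uniformly in the sample, $E_n\{\kappa^m1(\kappa>n^2)\}\le C_me^{-n}$. With high probability,*
$$\kappa\le n^2,\qquad\pi_{S_i}\ge n^{-8},\qquad K(x_i,\mu_i)\ge n^{-8},\qquad f(x_i)\ge n^{-16}\quad(i=1,\dots,n).\tag{A3}$$
*Let the function $\phi$ and the vector field $W$ depend on $\theta$ only through $\kappa$, with $\|\phi\|_\infty$ and $\|W\|_{C^2}$ bounded. Then*
$$\mathcal E\{\phi(\mu)\}\prec n^{-1/2},\qquad n\,\mathcal E(\kappa W_\mu s)=O(N_0)+O_\prec(n^{1/2}/h).\tag{A4}$$

*Proof.* Since $\int K\,dP_0\ge\min p_0$, the Pólya urn gives $\hat f_{n-1}\ge c/n$. Hence $m_n\ge e^{-Cn\log n}$. The likelihood is at most $\{C(1+\kappa)\}^{pn}$, and integrating against the gamma tail proves the first claim.

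Given $\kappa$ and the other locations, $\mu_i$ has law proportional to $K(x_i,\cdot)(\omega P_0+\sum_{j\ne i}\delta_{\mu_j})$. This measure has mass at least $c$, so $K(x_i,\mu_i)<n^{-8}$ has probability $O(n^{-7})$. Given $\kappa$ and all locations, $P\sim\mathrm{DP}(\omega P_0+\sum_i\delta_{\mu_i})$. Thus $\pi_{S_i}$ is stochastically at least a $\mathrm{Be}(1,n+\omega-1)$ variable, and it is below $n^{-8}$ with probability $O(n^{-7})$. A union bound proves (A3). The representation of this Dirichlet process by normalized gamma variables, with Bernstein's inequality, gives the first part of (A4).

For the second part, condition on $\kappa$, the weights and the labels. The occupied atoms have joint density proportional to $\exp\{\kappa\sum_is(x_i,\xi_{S_i})\}\prod_jp_0(\xi_j)$. With $j$ ranging over occupied labels, put
$$Z=\kappa\sum_iW_\mu s(x_i,\mu_i)+\sum_j\{p_0^{-1}\operatorname{div}(p_0W)\}(\xi_j).$$
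Integration by parts gives $E(Ze^{tZ})=-tE(e^{tZ}\sum_jW_{\xi_j}Z)$, and $|\sum_jW_{\xi_j}Z|\le Cn/h^2$. Therefore $Ee^{tZ}\le\exp(Ct^2n/h^2)$, and $Z\prec n^{1/2}/h$. Finally, $\int\kappa(W_\mu s)K\,\lambda(dx)=W_\mu\int K\,\lambda(dx)=0$. □

The last step is a Stein identity; see Rosa (2026) for Stein's method in semiparametric Bayesian theory. The next proof adapts the iterated kernel correction of Kruijer et al. (2010) and the moment matching of Ghosal & van der Vaart (2007).

LEMMA 2. *Let $n^{-2}\le\rho\le1$. Let $F$ be a density with $n^{-C_0}\le F\le n^{C_0}$ and $|\nabla^mF|\le C_m\rho^{-m}F$ for all $m\ge1$. For each $\eta>0$, all large $n$ and every sample,*
$$m_n\ge\exp(-n^\eta\rho^{-2p})\prod_iF(x_i).$$

*Proof.* Write $\mathcal Kv(x)=\int K(x,\mu)v(\mu)\lambda(d\mu)$. This is the expectation of $v(\exp_xZ)$ for an isotropic tangent vector $Z$ with $E|Z|^j\le C_jh^j$. Taylor's formula gives, for each $l$ and $m$,
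$$\|\mathcal Kv-v+\mathcal Nv\|_{C^m}\le Ch^l\|v\|_{C^{m+l}},\qquad\mathcal N=\sum_{1\le j<l}h^j\mathcal N_j.\tag{A5}$$
Here $\mathcal N_j$ is a differential operator of order at most $j$, whose coefficients are bounded in every $C^m$ uniformly in $\kappa$.

Take $\epsilon=\eta/(5p)$, $h=\rho n^{-\epsilon}$ and $q=\sum_{0\le j<l}\mathcal N^jF$. Pointwise, $|\nabla^m\mathcal N^jF|\le Cn^{-\epsilon j}\rho^{-m}F$. Hence $q\ge F/2$, and (A5) gives $\|\mathcal Kq-F\|_\infty\le Cn^{C_0-\epsilon l}$.

Partition $M$ into $O(\rho^{-2p}n^{4p\epsilon})$ cells of diameter at most $hn^{-\epsilon}$. On each cell, Carathéodory's theorem replaces $q\,d\lambda$ by a positive measure with a bounded number of atoms and the same coordinate moments of degree below $l$. By Taylor's formula, the mixture changes by $O(h^{-2p}n^{-\epsilon l})$. Take $l$ large and normalize. The result is a mixture within $n^{-C_0-2}$ of $F$, with at most $N\asymp\rho^{-2p}n^{4p\epsilon}$ atoms.

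Require $\kappa$, the first $N$ atoms and the first $N$ stick-breaking fractions to lie within $n^{-C}$ of the values for this mixture. For large $C$ this implies $f\ge(1-1/n)F$. The requirement has prior probability at least $\exp(-CN\log n-bh^{-2})$, which proves the lemma. □

LEMMA 3. *Uniformly in the sample, $N_0\prec h^{-2p}$. Suppose that $w$, which may depend on $\theta$, satisfies $\|w\|_{C^m}\le C_m(\log n)^{C_m}h^{-m}$ for all $m\ge0$ whenever $\kappa\le n^2$. Then*
$$\mathcal E\{w(x)\}\prec\delta\|w\|_f+\delta^2 .$$

*Proof.* Fix $\eta\in(0,1)$ and $\theta$ with $\kappa\le n^2$. By (A1), for $|t|\le n^{-\eta}$ Lemma 2 applies to $F=\bar fe^{tw}/\int\bar fe^{tw}$ with $\rho=hn^{-\eta}$. Put $R=n^\eta\rho^{-2p}$. Using $e^u\le1+u+u^2$ for $|u|\le1$, we obtain
$$\log\mathcal L\le R-nt\,\mathcal E\{w(x)\}+nt^2\|w\|_f^2+1 .$$
This holds for all such $t$ simultaneously. On $\{\mathcal L\ge n^{-6}\}$, take $t=\pm\min(n^{-\eta},\delta/\|w\|_f)$. Since $R=n^{1+(2p+1)\eta}\delta^2$ and $\eta$ is arbitrary, the bound on $\mathcal E$ follows.

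The choice $t=0$ gives $\mathcal L\le e^{R+1}$. By (A2), given $\kappa$, the event $\sum_{j>\lceil R\rceil}\pi_j\ge n^{-8}$ has prior probability at most $e^{-2R}$. Its intersection with $\{\kappa\le n^2\}$ therefore has posterior probability at most $\exp(1-n^\eta)$. Outside this event, (A3) forces all labels to be at most $\lceil R\rceil$. □

### Concentration of the posterior

Define
$$\Lambda=\log m_n-\sum_i\log f_0(x_i),\qquad D=D_n=-E\Lambda,\qquad\bar D=D+n^{1/2}\log^2n,\qquad N=\Big\lceil\frac{6\bar D}{\log n}\Big\rceil .$$
Thus $D$ is the Kullback–Leibler divergence from the law of the sample to its Bayesian marginal. The next lemma uses the stick-breaking sieve of Shen et al. (2013).

LEMMA 4. *Suppose $c\le f_0\le C$ and $\bar D=o(n)$. Then $E|\Lambda+D|\le Cn^{1/2}\log n$, and with high probability*
$$\sum_{j>N}\pi_j\le n^{-2p-20},\qquad\max_iS_i\le N,\qquad\|f^{1/2}-f_0^{1/2}\|_2^2\le C\bar D/n,\qquad h^{-2p}\le C\bar D .$$

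*Proof.* We have $m_n=m_{n-1}\hat f_{n-1}(x_n)$, and $c/n\le\hat f_{n-1}\le Cn^{2p}$ by Lemma 1 and its proof. By symmetry, changing one observation changes $\Lambda$ by at most $C\log n$. The bounded differences inequality (McDiarmid, 1989) gives
$$\mathrm{pr}(|\Lambda+D|>u)\le2\exp\{-cu^2/(n\log^2n)\}.$$
This proves the first claim and shows that $\Lambda\ge-\bar D$ with high probability.

By Fubini's theorem, $\mathrm{pr}(\theta\in A,\ \Lambda\ge-\bar D)\le e^{\bar D}\Pi(A)$ for every measurable $A$. Since $N\ge n^{1/2}$, the bound (A2) with $c=2p+20$ is at most $n^{-N/3}\le e^{-2\bar D}$. This proves the claim about the weights. The claim about the labels follows from (A3).

Consider the densities with this bound on the weights and with $\kappa\le n^2$. A grid of mesh $n^{-C}$ in $\kappa$ and in the first $N$ weights and atoms gives $e^{C\bar D}$ functions $f^*$, such that each density satisfies $f\le f^*\le f+n^{-2}$ for one of them. Apply Markov's inequality to $\prod_i(f^*/f_0)^{1/2}(x_i)$ and take a union bound. With high probability, every $f^*$ satisfies
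$$\prod_i(f^*/f_0)(x_i)\le\exp\big(C\bar D-n\|f^{*1/2}-f_0^{1/2}\|_2^2\big).$$
Also $\prod_i(f/f_0)(x_i)=\mathcal Le^\Lambda\ge n^{-6}e^{-\bar D}$ with high probability. The Hellinger bound follows.

Finally, the balls of radius $Ch$ about the first $N$ atoms have total $f$-mass at least $1/2$. Their union therefore has $f_0$-mass at least $1/4$, which gives $Nh^{2p}\ge c$. □

Let $f_0\in\mathcal F(\beta,B)$ with $0<\beta\le p$. For $0<\rho\le1$, smoothing in charts with a kernel of high order gives a density $f_\rho\ge c$ such that
$$\|f_\rho-f_0\|_\infty\le C\rho^\beta,\qquad\|f_\rho\|_{C^m}\le C_m\max(1,\rho^{\beta-m}).$$
When $\rho$ exceeds a small constant, one may take $f_\rho=1$.

Put $h_n=n^{-1/(2\beta+2p)}$. Lemma 2 with $F=f_{h_n}$ gives $D\le n^\eta h_n^{-2p}+Cnh_n^{2\beta}$, so that $\bar D\prec h_n^{-2p}$. Lemma 4 then yields
$$h_n\prec h,\qquad\delta\prec h^\beta,\qquad\|f^{1/2}-f_0^{1/2}\|_2\prec h^\beta.\tag{A6}$$

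### A second-order bound

Call $H(x,\mu)$ *regular* if it is a finite sum of terms $h^{-j}\tilde H$, where $j\ge0$ is an integer, $\tilde H=O(d_E^j)$, and $\tilde H$ is uniformly bounded in every $C^m$. The functions $\tilde H$ may depend on $n$ and $\kappa$. Products of regular functions are regular.

Fix $\eta>0$ and put $\rho=n^\eta h$. On the event $\{\rho\le1\}$, let $\mathcal S^\alpha$ consist of the functions $\phi$ on $M$ that depend on $\theta$ only through $\kappa$ and satisfy
$$\|\phi\|_{C^m}\le C_m\max(1,\rho^{\alpha-m})\qquad(m\ge0).$$
These classes decrease as $\alpha\ge0$ increases. Each is closed under products, under $h\partial$, and under reciprocals of functions bounded away from zero. For $\alpha>0$ and $\phi\in\mathcal S^\alpha$, put
$$\alpha'=\min(\alpha,1),\qquad H_\phi=\rho^{-\alpha'}\{\phi(x)-\phi(\mu)\}.$$

Let $H$ be regular or of the form $H_\phi$. Then $|\nabla_x^m(HK)|\le C_mh^{-m}(1+d_E/h)^{C_m}K$. By (A1), Lemma 3 applies to
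$$w_H(x)=\bar f(x)^{-1}\int H(x,\mu)K(x,\mu)P(d\mu).$$
Moreover,
$$\mathcal E(H)=\mathcal E\{w_H(x)\}+O_\prec(n^{-1/2}).\tag{A7}$$
To see this, condition on the sample and on $\theta$, with $\kappa\le n^2$ and all $f(x_i)\ge n^{-16}$. The variables $H(x_i,\mu_i)$ are independent, with means $w_H(x_i)\{1+O(n^{-4})\}$. They are bounded by a power of $n$, and by a power of $\log n$ outside an event of probability $e^{-c\log^2n}$. Truncation and Hoeffding's inequality give (A7).

The next lemma plays the role of the inequality of Jiang & Zhang (2009), which bounds differences of Gaussian Bayes rules by a Hellinger distance.

LEMMA 5. *Suppose $\rho\le1$ and $\kappa\le n^2$, and let $H$ be regular or of the form $H_\phi$. There is a differential operator $\mathcal A$, given in charts by $\sum_{|\nu|\le l}c_\nu(x)(h\partial)^\nu$ with $l$ independent of $n$, such that*
$$|HK-\mathcal A_xK|\le n^{-20}.$$
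*Its coefficients belong to every $\mathcal S^\alpha$ if $H$ is regular, and to $\mathcal S^{\alpha-\alpha'}$ if $H=H_\phi$ with $\phi\in\mathcal S^\alpha$. For any $f_1\in\mathcal S^0$ with $f_1\ge c$,*
$$\|w_H-\mathcal Af_1/f_1\|_f\prec\|f^{1/2}-f_1^{1/2}\|_2+n^{-1}.\tag{A8}$$

*Proof.* Where $d_E>h\log n$, both $HK$ and any such $\mathcal A_xK$ are smaller than every power of $1/n$. Elsewhere, use a partition of unity in $x$, work in a chart, and put $v=(\mu-x)/h$.

Since $h\le h/\rho=n^{-\eta}$, Taylor's formula replaces $H$ by a polynomial in $v$ of fixed degree, with error below any prescribed power of $1/n$. Its coefficients lie in the stated classes. For $H_\phi$, they are $-\rho^{-\alpha'}h^{|\nu|}\partial^\nu\phi/\nu!$ with $|\nu|\ge1$.

It remains to represent each monomial in $v$. Let $\Gamma(x)$ be the metric matrix, so that $1-s=h^2v^{\mathrm T}\Gamma v+O(h^3|v|^3)$. The ratio $(h\partial_x)^\nu K/K$ has an expansion in powers of $h$ whose coefficients are polynomial in $v$ and smooth in $x$. Its leading coefficient is a Hermite polynomial with highest-degree part $(2\Gamma v)^\nu$, and these polynomials form a basis. Each monomial is therefore a combination of the ratios, with smooth coefficients, plus $h$ times an expansion of the same kind. Repeat this substitution on the error terms. Since $h\le n^{-\eta}$, $|v|\le C\log n$ and $K\le Cn^{2p}$, finitely many repetitions produce $\mathcal A$.

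For (A8), put $w^0=\mathcal Af_1/f_1$, which is bounded, and $u=f-f_1$. The set $\{f<f_1/2\}$ has $f$-mass at most $C\|f^{1/2}-f_1^{1/2}\|_2^2$, and $|w_H|$ is bounded by a power of $\log n$. This set therefore contributes an acceptable amount. On its complement,
$$w_H-w^0=\{\mathcal Au-w^0u+O(n^{-20})\}/\bar f .$$

For $x$ in the complement, let $B_x$ be the ball of radius $hn^{-\epsilon}$ about $x$. By (A1), $\bar f\le2\bar f(x)$ on $B_x$, so that $u^2\le C\bar f(x)(f^{1/2}-f_1^{1/2})^2$ there. Also $\|u\|_{C^m}\le C_mh^{-2p-m}$. Hence a Taylor polynomial of fixed degree approximates $u$ on $B_x$ to any prescribed power of $1/n$. Equivalence of norms on polynomials of that degree gives
$$|\mathcal Au(x)|^2+|u(x)|^2\le\frac{Cn^{2l\epsilon}\bar f(x)}{\lambda(B_x)}\int_{B_x}(f^{1/2}-f_1^{1/2})^2+n^{-2}.$$
Divide by $\bar f(x)\ge c$ and integrate in $x$. As $\epsilon>0$ is arbitrary, (A8) follows. □

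LEMMA 6. *If $H$ is regular, then $\mathcal E(H)\prec\min(1,\delta)$ uniformly in the sample. If also $f_0\in\mathcal F(\beta,B)$ with $0<\beta\le p$, then*
$$\mathcal E(H)\prec n^{-1/2}+\delta h^\beta .$$

*Proof.* By (A3), $d_E(x_i,\mu_i)\le Ch\log n$ for all $i$, and the moments of $d_E/h$ under $K$ are bounded. Thus $\mathcal E(H)\prec1$. Together with (A7) and Lemma 3, this proves the first claim.

For the second, fix $\eta$. On $\{\rho>1\}$ we have $\delta\le n^{p\eta-1/2}$, and the first claim suffices. On $\{\rho\le1\}$, take $f_1=f_\rho$ in Lemma 5 and put $w^0=\mathcal Af_\rho/f_\rho$. By (A6) and (A8), $\|w_H-w^0\|_f\prec\rho^\beta$. Applying Lemma 3 to this difference, and using (A7), gives for both kinds of $H$
$$\mathcal E(H)=\mathcal E\{w^0(x)\}+O_\prec(n^{-1/2}+\delta\rho^\beta).\tag{A9}$$

We claim that
$$\mathcal E\{\phi(x)\}\prec n^{-1/2}+\delta\rho^\alpha\qquad(\phi\in\mathcal S^\alpha,\ 0\le\alpha\le\beta).\tag{A10}$$
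For $\alpha=0$ this follows from Lemma 3. Proceed by induction on $\lceil\alpha\rceil$, writing $\phi(x)=\phi(\mu)+\rho^{\alpha'}H_\phi$. The first term is covered by (A4). For the second, apply (A9), in which $w^0\in\mathcal S^{\alpha-\alpha'}$, and then the induction hypothesis. This proves (A10).

For regular $H$ we have $w^0\in\mathcal S^\beta$. Combine (A9) with (A10), and recall that $\eta$ is arbitrary. □

### Proof of Theorem 1

*Proof.* We may assume $\beta\le p$, since $\gamma(p)=1/2$. Put $V=\frac12\operatorname{grad}\psi$. Near the diagonal, $\operatorname{grad}_\mu s=2\exp_\mu^{-1}x+O(d_E^3)$. Taylor's formula and the trapezoidal rule along the geodesic from $\mu$ to $x$ therefore give
$$\psi(x)-\psi(\mu)=V_\mu s+h^2H_2,\qquad(V_x-V_\mu)s=2\{\psi(\mu)-\psi(x)\}+h^3H_3,\tag{A11}$$
with $H_2$ and $H_3$ regular.

If $\kappa\le1$, Lemma 6 gives $\mathcal E\{\psi(x)\}\prec\delta=n^{-1/2}$. If $\kappa>1$, apply $\mathcal E$ to the first identity in (A11). Use (A4), Lemma 6, and the bound $N_0/n\prec\min(1,\delta^2)$ from Lemma 3. We obtain
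$$\mathcal E\{\psi(x)\}\prec\begin{cases}n^{-1/2}+h^2\min(1,\delta),&\beta=0,\\ n^{-1/2}+h^{2+\beta}\delta,&\beta>0.\end{cases}\tag{A12}$$

The quantity $h^2\min(1,\delta)$ is at most $n^{-1/2}$ if $p\le2$, and at most $h^2\delta^{2/p}=n^{-1/p}$ otherwise. The quantity $h^{2+\beta}\delta=h^{2+\beta-p}n^{-1/2}$ is at most $n^{-1/2}$ if $\beta\ge p-2$. Otherwise, (A6) shows that it is $O_\prec(h_n^{2+\beta-p}n^{-1/2})=O_\prec(n^{-\gamma})$. Finally, Hoeffding's inequality gives
$$\int\psi(f-f_0)=-\mathcal E\{\psi(x)\}+O_\prec(n^{-1/2}).\tag{A13}$$
This proves the theorem. □

### Proof of Proposition 1

*Proof. Step 1: a family of densities.* Let $\psi$ be the influence function at $g$, and let $V=\frac12\operatorname{grad}\psi$. A nonconstant function on $M$ cannot be subharmonic, so the Hessian of $\psi$ has a negative eigenvalue at some point. After multiplying $T$ by a positive constant, we may take this eigenvalue to be $-2$.

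Choose a unitary basis so that the point is the origin of the chart $y=(z_1,\dots,z_p)/z_0$, and the eigenvector is the first real coordinate direction. In this chart the metric is Euclidean up to $O(|y|^2)$. With $v=V(0)$, the field $X(y)=v+(v^*y)y$ is generated by a skew-Hermitian matrix. Hence it extends to $M$ and satisfies
$$(X_x+X_\mu)s=0,\qquad\operatorname{div}X=0.\tag{A14}$$
The field $Y=V-X$ vanishes at the origin, where its derivative is half the Hessian of $\psi$.

Let $\Phi_t$ be the flow of $Y$. Let $\varphi$ be a smooth function equal to the first real coordinate near the origin, and put $\varphi_t=\varphi\circ\Phi_{-t}$. The variational equations and Gronwall's inequality give, for $t\ge0$,
$$\partial_1\varphi_t(0)=e^t,\qquad\|\varphi_t\|_{C^m}\le C_me^{C_*mt}.$$

Fix $\zeta>0$, sufficiently small in terms of $p,\beta,g,T$ and $\epsilon$; in particular $C_*\zeta\le1/4$. Let $L\to\infty$. We consider all triples $(t,r,n)$ with
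$$0\le t\le t_1=\zeta^2\log L,\qquad0\le r\le r_1=L^{-1/2},\qquad n_0\le n\le n_1,$$
where $n_0=\lceil L^{2\beta+2p+10p\zeta}\rceil$ and $n_1=\lfloor n_0L^\zeta\rfloor$.

Let $g_r$ be the density of the image of $g$ under $\Phi_r$. With $a_L=L^{-\beta(1+\zeta)}$, take the true density to be
$$f_0=f_{t,r}=Z_t^{-1}g_r\{1+a_L\sin(L\varphi_{t+r})\},\qquad Z_t=1+a_L\int g\sin(L\varphi_t).$$
Then $f_{t,r}$ is the image of $f_{t,0}$ under $\Phi_r$. Since $\|f_{t,r}-g_r\|_{C^m}\le C_ma_L(Le^{C_*t})^m$, these densities lie in one class $\mathcal F(\beta,B)$ and converge uniformly to $g$.

All bounds below are uniform in $(t,r,n)$. We abbreviate $L^{u+C\zeta}$ to $L^{u+}$ when $C$ depends only on $p$.

*Step 2: the size of $D$.* Lemma 2 with $F=f_{t,r}$ gives $D\prec(Le^{C_*t})^{2p}$. Because $\beta<p-2$, we also have $n^{1/2}\log^2n\le L^{2p-2}$. By Lemma 4, therefore, $\|f-f_0\|_1\prec L^{-\beta-4p\zeta}$.

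Let $\chi\ge0$ be a nonzero smooth function supported in the unit ball, and put $u=\chi(L^\zeta y)\sin(L\varphi_{t+r})$. On its support, $\partial_1\varphi_{t+r}\ge e^t/2$. If a function $w$ satisfies $\|w\|_{C^j}\le C_jA\rho^{-j}$ for all $j$, then $m$ integrations by parts in the first coordinate give
$$\Big|\int uw\Big|\le C_mA\Big(\frac{L^\zeta+\rho^{-1}}{Le^t}\Big)^m.\tag{A15}$$
The same bound holds with $\cos(2L\varphi_{t+r})$ in place of the sine. It follows that $\int uf_0\ge ca_LL^{-2p\zeta}$, and hence $\int uf\ge L^{-\beta-3p\zeta}$ with high probability.

Apply (A15) to $w=f$, with $A=h^{-2p}$, $\rho=h$ and $m$ large. This forces $Le^t\prec h^{-1}$. The last bound of Lemma 4 now shows that $\bar D\sim D$ and that, with high probability,
$$(Le^t)^{2p}\prec h^{-2p}\le CD\prec(Le^{C_*t})^{2p}.\tag{A16}$$
In particular $D\ge L^{2p-\zeta}$ and $N=O(D/\log n)$. Lemma 6 and (A12) give, with high probability,
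$$n|\mathcal E(H)|\le L^{2p+},\qquad n|\mathcal E\{\phi(x)\}|\le L^{2p-2+},\tag{A17}$$
for regular $H$ and for nonrandom $\phi$ bounded in every $C^m$.

*Step 3: $D$ grows when the data are moved.* Let $\langle\cdot\rangle$ denote the average with $t$ and $r$ uniform, and with weights proportional to $1/n$ on $n_0<n\le n_1$. Comparing the bounds (A16) at $t=0$ and $t=t_1$ gives
$$\langle\partial_tD/D\rangle\ge2p-o(1).$$

We next replace $\partial_t$ by $\partial_r$. We have $(\partial_r-\partial_t)f_{t,r}=\phi f_{t,r}$, where $\phi=\partial_r\log g_r+\partial_t\log Z_t$. Integration by parts gives $\partial_tZ_t=a_L\int\operatorname{div}(gY)\sin(L\varphi_t)$. Thus $\phi$ is bounded in every $C^m$, independently of $\zeta$. Also $\int\phi f_0=0$. Differentiating $D$, and using exchangeability and $m_n=m_{n-1}\hat f_{n-1}(x_n)$, we find
$$(\partial_r-\partial_t)D=-E\Big\{\Lambda\sum_i\phi(x_i)\Big\}=nE\int\phi f_0\log(f_0/\hat f_{n-1}).$$
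The function $f_0\log(f_0/\hat f_{n-1})-f_0+\hat f_{n-1}$ is nonnegative, and its expected integral is $D_n-D_{n-1}$. Therefore
$$|(\partial_r-\partial_t)D|\le Cn(D_n-D_{n-1})+n\Big|E\int\phi(\hat f_{n-1}-f_0)\Big| .$$
By (A17) at sample size $n-1$, the last term is at most $L^{2p-2+}=o(D)$. For the other term, (A16) gives
$$\Big\langle\frac{n(D_n-D_{n-1})}{D_n}\Big\rangle\le\frac{\sup_{t,r}\log(D_{n_1}/D_{n_0})}{\sum_{n_0<n\le n_1}n^{-1}}\le2pC_*\zeta+o(1).$$
Since $p\ge3$ and $\zeta$ is small, for large $L$ we have
$$\langle\partial_rD/D\rangle\ge5.\tag{A18}$$

*Step 4: derivatives as posterior moments.* Fix $(t,n)$. Couple the samples for different $r$ by applying $\Phi_r$ to one sample from $f_{t,0}$. Then $\Lambda$ is a smooth function of $r$, and $\partial_rD=-E\Lambda'$. To compute its derivatives at a given $r$, we also move the atoms, along a field $W=Y+U$ defined as follows.

If $h>L^{-1/2}$, put $U=0$. Otherwise let $q=\sum_{j<l}\mathcal N^jg_r$, and let $q_1$ be $\sum_{j<l}\mathcal N^j\operatorname{div}(g_rY)$ minus its mean. By (A5), for large $l$,
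$$\mathcal Kq-g_r=O(n^{-1}),\qquad\mathcal Kq_1-\operatorname{div}(g_rY)=O(n^{-1})\tag{A19}$$
in every $C^m$. The functions $q-g_r$ and $q_1-\operatorname{div}(qY)$ are $O(h)$ in every $C^m$, and the second has mean zero. With $\Delta$ the Laplacian, put
$$U=q^{-1}\operatorname{grad}\Delta^{-1}\{q_1-\operatorname{div}(qY)\}.$$
Then $U=O(h)$ in every $C^m$, and $\operatorname{div}(qW)=q_1$.

Define
$$G=\kappa(Y_x+W_\mu)s+\operatorname{div}Y(x),\qquad\dot G=(Y_x+W_\mu)G .$$
Both are regular. Indeed, $\kappa(s-1)$ is regular, and $Y_x+Y_\mu$ preserves the order of vanishing on the diagonal. The operator $U_\mu$ lowers that order by at most one and supplies a factor $h$.

Move $x$ along $Y$ and $\mu$ along $W$, and differentiate $\int K\,\lambda(dx)=1$ twice after this change of variables. We get
$$\int GK\,\lambda(dx)=0,\qquad\int(\dot G+G^2)K\,\lambda(dx)=0.\tag{A20}$$

Next, $GK=\operatorname{div}_x(KY)+W_\mu K$. For $h\le L^{-1/2}$, (A19) therefore gives
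$$\int GKq\,\lambda(d\mu)=\operatorname{div}(Y\mathcal Kq)-\mathcal Kq_1=O(n^{-1}).$$
Hence the operator attached to $G$ by Lemma 5 satisfies $\mathcal Ag_r=\mathcal A\mathcal Kq+O(n^{-1})=O(n^{-1})$. Taking $f_1=g_r$ in (A8) gives $\|w_G\|_f\prec L^{-\beta}$. Lemma 3 applied to $w_G^2$ then shows that, with high probability,
$$\sum_iw_G(x_i)^2\le L^{2p+}.\tag{A21}$$

Write $m_n$ as an integral over $\theta$ and the labels. When $r$ is replaced by $r+\varepsilon$, change variables by moving $\xi_1,\dots,\xi_N$ along $W$ for time $\varepsilon$, with $N$ and $W$ held fixed. The gamma tail justifies differentiation under the integral. We obtain
$$\Lambda'=E_n\ell_1,\qquad\Lambda''=E_n\ell_2+\mathrm{var}_n\ell_1,\qquad\ell_1=\sum_iG_i+R_1,\qquad\ell_2=\sum_i\dot G_i+R_2 .$$
Here $G_i=G(x_i,\mu_i)$ and $\dot G_i=\dot G(x_i,\mu_i)$ if $S_i\le N$. If $S_i>N$, the same formulas hold with $W$ replaced by zero. The terms $R_1$ and $R_2$ come from $p_0$ and the Jacobians of the atoms. They depend only on $\theta$ and are bounded by $CN$.

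We always have $|G_i|+|\dot G_i|\le C(1+\kappa)$. By Lemma 1, events of probability $O(n^{-6})$ therefore contribute $O(1)$ to the expectations of $\sum_iG_i^2$, $\sum_i|G_i|$ and $\sum_i|\dot G_i|$. Lemmas 1 and 4 also give $E_n(G_i\mid\theta)=w_G(x_i)+O(n^{-1})$ for all $i$, with high probability.

The labels are independent given $\theta$ and the sample. Putting $\mathcal V=\mathrm{var}_n\{E_n(\ell_1\mid\theta)\}$, we thus have
$$\Lambda''-\mathcal V=E_n\Big[\sum_i(\dot G_i+G_i^2)-\sum_i\{E_n(G_i\mid\theta)\}^2+R_2\Big].$$
Combining (A17), (A20) and (A21) yields
$$E|\Lambda'|\le L^{2p+},\qquad E|\Lambda''-\mathcal V|\le L^{2p+},\qquad E\,\mathrm{var}_n\ell_1\le E\mathcal V+nL^\zeta.\tag{A22}$$
The last bound uses $\max_i|G_i|\prec1$, which follows from (A3) and Lemma 4.

*Step 5: concentration of $\ell_1$.* We use the approximate convexity in (A22) as in the self-averaging arguments of Ghirlanda & Guerra (1998). Since $\mathcal V\ge0$ and $\int_0^{r_1}E\Lambda''\,dr=E\Lambda'(r_1)-E\Lambda'(0)$, (A22) implies
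$$\int_0^{r_1}(E\mathcal V+E|\Lambda''|)\,dr\le L^{2p+}.$$
On any interval $I$, a twice continuously differentiable function $u$ satisfies
$$\int_I|u'|\le C\Big(|I|^{-1}\int_I|u|+|I|\int_I|u''|\Big).$$
Apply this to $u=\Lambda+D$ on subintervals of $[0,r_1]$ of length comparable to $1/L$. Lemma 4 gives $E|\Lambda+D|\le L^{2p-2}$, and hence
$$\int_0^{r_1}E|\Lambda'+\partial_rD|\,dr\le L^{2p-1+}.$$
Also $E|\ell_1-\Lambda'|\le(E\,\mathrm{var}_n\ell_1)^{1/2}$. By the Cauchy–Schwarz inequality,
$$\frac1{r_1}\int_0^{r_1}E|\ell_1+\partial_rD|\,dr\le L^{2p-1/2+}+(L^{2p+1/2+}+nL^\zeta)^{1/2}\le L^{2p-1/2+}.$$
Thus $\langle E|\ell_1+\partial_rD|/D\rangle\le L^{-1/3}$. By (A18), for each large $L$ there is a triple $(t,r,n)$ at which
$$\partial_rD\ge2D+L^{1/4}E|\ell_1+\partial_rD| .$$
Fix this triple. Markov's inequality gives
$$\mathrm{pr}(\ell_1>-D)\le L^{-1/4}.\tag{A23}$$

*Step 6: identification of the bias.* By (A11) and (A14), for $\kappa>1$,
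$$G=2\kappa\{\psi(\mu)-\psi(x)\}+hH_3+\kappa(2V+U)_\mu s+\operatorname{div}V(x).$$
With high probability, $\ell_1=n\mathcal E(G)+O(N)$ by Lemma 4 and (A20). The bounds (A4), (A16) and (A17) then give
$$\ell_1=-2\kappa n\,\mathcal E\{\psi(x)\}+O\big(N+L^{\beta+p+2+}+L^{2p-1+}\big).$$
The error is $o(D)$, because $N=O(D/\log n)$ and $\beta<p-2$. By (A23), outside an event of probability $2L^{-1/4}$,
$$\mathcal E\{\psi(x)\}\ge\frac D{3\kappa n}\ge L^{-2\beta-2-C\zeta}\ge n^{-\gamma}L^{-C\zeta}.$$
Since $\gamma<1/2$, (A13) and Theorem 1 give
$$\int\psi(f-f_0)\le-n^{-\gamma}L^{-C\zeta},\qquad\Big|\int\Psi(f-f_0)\Big|\le n^{-\gamma}L^\zeta,\tag{A24}$$
with failure probabilities $O(L^{-1/4})$ and $O(n^{-6})$, respectively.

With probability tending to one, the sample is such that the two posterior failure probabilities are at most $L^{-1/8}$ and $1/n$. Averaging over the posterior shows that (A24) then holds for $\hat f_n$ as well, up to factors of two.

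Finally, $\int\Psi(f_0-g)=O(L^{-1/2}+L^{-\beta})$. Under (A24), Taylor's formula for $\tau$ gives
$$T(f)-T(f_0)=\int\psi(f-f_0)+O\{(L^{-1/2}+L^{-\beta})\,n^{-\gamma}L^\zeta\},$$
and the same holds for $\hat f_n$. For small $\zeta$ and large $L$, the right side is less than $-n^{-\gamma-\epsilon/2}$. This absorbs the rescaling of $T$ in Step 1 and proves the proposition. □

### Proof of Theorem 2

*Proof.* Let $O_j$ be the set of $f_0\in\mathcal G_T^\beta$ for which some $n\ge j$ satisfies
$$\mathrm{pr}\big[\max\{T(f),T(\hat f_n)\}<T(f_0)-n^{-\gamma(\beta)-1/j}\big]>1-1/j .$$
For fixed $n$, the law of the sample is continuous in $f_0$ in total variation, and $T(f_0)$ is continuous. The posterior given the sample does not depend on $f_0$. The displayed probability is therefore lower semicontinuous, and $O_j$ is open.

Choose $\beta_1\in(\beta,k-4)$ with $\gamma(\beta_1)<\gamma(\beta)+1/(2j)$. For smooth $g\in\mathcal G_T^\beta$, apply Proposition 1 with $\beta_1$ and $\epsilon=1/(2j)$. The resulting densities are bounded in $C^{\beta_1}$ and converge uniformly to $g$. By interpolation they converge in $C^\beta$, and they eventually lie in $O_j$. Smooth densities are dense in $\mathcal G_T^\beta$, so $O_j$ is dense. Every member of $\bigcap_jO_j$ has the stated property. □

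### Proofs of Corollaries 1 and 2

*Proof.* Along $(n_j)$, the posterior mass of $\{T(f)<T(f_0)-n_j^{-\gamma-1/j}\}$ tends to one in probability. This excludes contraction at rate $n^{-\gamma-\eta}$. It also places every fixed posterior quantile below $T(f_0)$ with probability tending to one. Corollary 1 follows.

For Corollary 2, take $\Psi=J$. The set of densities for which $\int Jf_0$ has a simple largest eigenvalue is open in $\mathcal G^\beta$. It is also dense. Indeed, a Watson density centered at $\mu$ has moment matrix $c_1I+c_2J(\mu)$ with $c_2>0$. Mixing in a small multiple of one centered at a leading eigenline makes the largest eigenvalue simple.

On this set the mean and the variation are smooth functions of $\int Jf_0$, so Theorem 1 gives the upper bounds. The influence function of the variation is $-2s(\cdot,\mu)$, with $\mu$ the extrinsic mean, and it is nonconstant. The map from the moment matrix to the mean is equivariant under the unitary group, which acts transitively on $M$. Its differential on traceless Hermitian matrices is therefore onto. Hence each local coordinate of the mean has an influence function $z^*Az$ with $A$ not a multiple of the identity, and this too is nonconstant.

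Apply Theorem 2 to the variation and to one coordinate in each chart of a finite atlas. The finitely many exceptional sets are meagre, which completes the proof. □
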